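\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cY}{\mathcal Y}

\title{Beyond Finite Summaries: Information, Not Dimension, Sets the Label Cost of Distribution-Informed Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

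\begin{document}
\maketitle

\begin{abstract}
The oracle variance of distribution-informed prediction-powered inference conditions on an entire predictive distribution. Existing guarantees cover only a finite-dimensional summary, and assume that a regression on that summary converges. We show how to use the whole distribution and how many labels this takes. The estimator evaluates each predictive density at every labeled response and scales the resulting matrix to be doubly stochastic. It has no tuning parameter and is exactly unbiased. For every population, response space and target in $[0,1]$, its normalized variance exceeds the oracle by at most an absolute constant times $\kappa+\delta_n\log(e/\delta_n)$. Here $\kappa$ is the excess log loss of the predictions under the best change of prior, $\delta_n=\E\min(1,\Lambda/n)$, and $\log\Lambda$ is the information density between the response and the observed inputs. No smoothness, dimension bound, likelihood-ratio bound or spectral gap is assumed. When the predictions are correct up to an unknown prior, we prove local and minimax lower bounds that match up to the logarithm. We also give problems in which this estimator has excess $O(\log n/n)$, while no method that sees the labels only through their scores improves on labeled-only inference, whatever representation or learner it uses.
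\end{abstract}

\section{Introduction}

Gold-standard responses are expensive in many studies, while model predictions are available for every unit. Prediction-powered inference \citep[PPI;][]{ppi} uses a small labeled sample to remove the bias of these predictions. \citet{dippi} observed that many prediction systems return a distribution $Q$ over responses, and that a point summary of $Q$ can lose efficiency. In their distribution-informed framework (DiPPI), the optimal correction is the conditional mean of the score given the covariates and all of $Q$. Their feasible estimator regresses the score on a finite-dimensional representation $\Phi(Q)$, and they point to the lack of a direct way to use $Q$ as a whole. This leaves two questions. Can the oracle for the whole distribution be approached at a useful rate? If so, what determines the number of labels required?

Some link between $Q$ and the response is needed, since an arbitrary function on a space of distributions cannot be learned at any uniform rate. Assuming that $Q$ is calibrated is too strong: the response distribution would then be the average of the predictions, and no labels would be needed to find it. We take as a benchmark a system that weighs the evidence on each unit correctly but does not know the response distribution of the study population. Its predictions are posteriors under the wrong prior.

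For example, suppose a language model rates products from their reviews, and high ratings are more common in the study than in its training data. If it reports $N(a,s^2)$ and the two priors differ by a factor $e^{ty}$, the correct conditional mean is $a+ts^2$. The predictive variance therefore matters even for estimating a mean. Under an arbitrary change of prior, any feature of $Q$ can matter.

We show that the cost of learning this correction depends on how informative the predictions are, and not on their dimension. Our main result is a finite-sample oracle inequality that holds for every population, including those for which the benchmark is wrong (Theorems~\ref{thm:main} and~\ref{thm:mean}). When the benchmark is right, the excess over the oracle is at most of order $(D/n)\log(en/D)$ for $n\ge D$, where $D$ is one plus the $\chi^2$-information between the response and the observed inputs. The response may be a class, a vector or a text. We then construct confidence intervals for estimating equations that are valid regardless of prediction quality (Theorem~\ref{thm:wald}).

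Three lower bounds complete the picture. The same information quantity limits all unbiased estimators around every benchmark population with a continuous response (Theorem~\ref{thm:local}), and all estimators in the worst case (Theorem~\ref{thm:minimax}). Finally, no choice of $\Phi$ and no regression method can give the same guarantee, because regressing the score discards information in the labels (Theorem~\ref{thm:score}).

\subsection{Related Work}

PPI is a form of augmented estimation \citep{robins}. Its correction has been improved by power tuning \citep{ppiplus}, by regression of the score \citep[RePPI;][]{reppi}, and by calibration of a scalar prediction \citep{calibeating}. The closest work is \citet{dippi}, whose setting and oracle we adopt. Correcting a classifier for a change of prior goes back at least to \citet{saerens}; see \citet{zhao} for language models. The finite-sample theory of \citet{garg} concerns finitely many classes and involves an eigenvalue condition.

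Our recalibration rule is not new. It is the nonparametric maximum likelihood estimator in the biased sampling model \citep{vardi,gvw} with one observation per sample; see also \citet{luotsai}. It also coincides with the canonical extension of an empirical entropic transport plan \citep{pooladian}. For that estimator, \citet{rigollet} obtain the rate $1/n$ with a constant exponential in a bound on the cost, which here would be $\sup|\log q|$. \citet{stromme} obtains bounds in terms of covering numbers for bounded Lipschitz costs. Those papers treat unpaired samples. Our labeled sample is paired, and we use the pairing to remove all such conditions and to allow misspecification.

The proofs draw on several earlier ideas. The threshold $\log n\approx\log\Lambda$ is that of importance sampling with known weights \citep{chatterjee}; here the weights are unknown. Identifying a response among decoys is the device of \citet{oord}. Lemma~\ref{lem:entropy} uses the random-order entropy argument of \citet{radhakrishnan}, as developed by \citet{cuckler} and \citet{anari}. It compares the separable and permutation-invariant posteriors studied by \citet{han} and \citet{liang}. The main new ingredient is a deletion inequality for matrix scaling (Lemma~\ref{lem:deletion}). Its proof combines a trace bound in the spirit of \citet{foster} with the truncation method of \citet{degiorgi}.

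\section{Inference with the Whole Predictive Distribution}

Let $X$ be a covariate and $Y$ a response in a standard Borel space $\cY$. A fixed prediction system supplies a distribution $Q$ on $\cY$, and we write $V=(X,Q)$. We assume that $Q$ has a jointly measurable density $q(V,\cdot)$, with $0<q<\infty$, that we can evaluate. Its normalizing constant is not needed.

Let $P$ be the law of $(V,Y)$, with marginals $\mu$ and $\nu$. We observe $n$ i.i.d.\ labeled pairs from $P$ and, independently, $N$ i.i.d.\ unlabeled draws from $\mu$. Put $r=n/N$, and write $\PP_L$ and $\PP_U$ for the two sample averages. We allow $N=\infty$, meaning that $\mu$ is known and $\PP_U=\mu$. The letters $c$ and $C$ denote positive absolute constants.

We first consider $\theta(P)=\E g(X,Y)$ for a known function $g$ with values in $[0,1]$. The oracle correction and oracle variance of \citet{dippi} are
\[
h(V)=\E\{g(X,Y)\mid V\},\qquad
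\Sigma^\star(P)=\Var\{g(X,Y)\}-\frac{\Var\{h(V)\}}{1+r}.
\]
The \emph{excess risk} of an estimator $T$ is
\[
\Delta(T,P)=n\,\E_P\{T-\theta(P)\}^2-\Sigma^\star(P).
\]

\subsection{Prior correction and information}

For a $\sigma$-finite measure $W$ on $\cY$, define
\[
Q^W(dy\mid v)=\frac{q(v,y)\,W(dy)}{\int q(v,y')\,W(dy')},\qquad
\kappa(P)=\inf_W\E\,\KL\{P(\cdot\mid V)\,\|\,Q^W(\cdot\mid V)\}.
\]
The infimum is over all $W$ for which the denominator is almost surely positive and finite. Thus $\kappa$ is the excess log loss that remains after the best change of prior. Let $\cM$ be the set of laws for which $P(\cdot\mid V)=Q^W(\cdot\mid V)$ almost surely for some $W$. If $Q$ is the exact posterior in a training population, then $\cM$ contains every population obtained from it by label shift and covariate shift.

Let $\Lambda=dP/d(\mu\otimes\nu)$. This density exists whenever $\kappa<\infty$; if it does not exist, set $\Lambda=\infty$. With $\psi(t)=t\log(e/t)$ and $(V,Y)\sim P$, define
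\[
\delta_n(P)=\E\min\{1,\Lambda(V,Y)/n\},\qquad
\varepsilon_n(P)=\E\,\psi\bigl(\min\{1,\Lambda(V,Y)/n\}\bigr).
\]
The function $\psi$ is increasing and concave on $[0,1]$. Hence $\delta_n$ and $\varepsilon_n$ are nonincreasing in $n$, the sequences $n\delta_n$ and $n\varepsilon_n$ are nondecreasing, and
\[
\delta_n\le\varepsilon_n\le\delta_n\log(e/\delta_n).
\]
We have $\delta_n\le\E\Lambda/n$, where $\E\Lambda=1+\chi^2(P\|\mu\otimes\nu)$. If $Y$ takes $K$ values, then $\E\Lambda\le K$. More generally,
\[
\Pr(\Lambda\ge n)\le\delta_n\le t+\Pr(\Lambda>tn)\qquad(t>0).
\]
The mean of $\log\Lambda$ is the mutual information $I(V;Y)$. When $\log\Lambda$ concentrates, $\delta_n$ therefore falls from near one to near zero as $\log n$ passes $I(V;Y)$.

\subsection{Recalibration by matrix scaling}

Given labeled pairs $(V_i,Y_i)_{i\le n}$, form the matrix $A_{li}=q(V_l,Y_i)$. By the theorem of \citet{sinkhorn}, for every positive square matrix $A$ there are positive vectors $a$ and $\widehat w$ such that $(a_lA_{li}\widehat w_i)$ is doubly stochastic, and $\widehat w$ is unique up to a scalar. For a new $v$ with covariate $x$, put
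\begin{equation}\label{eq:fit}
\widehat Q(\cdot\mid v)=\frac{\sum_iq(v,Y_i)\,\widehat w_i\,\mathbf 1(Y_i\in\cdot)}{\sum_iq(v,Y_i)\,\widehat w_i},
\qquad
\widehat h(v)=\int g(x,y)\,\widehat Q(dy\mid v).
\end{equation}
The scaling makes the recalibrated predictions of the labeled units average to the empirical distribution of their responses. It does not involve $g$, so one fit serves all targets.

\begin{theorem}\label{thm:main}
For every $q$, $P$, $g$ and $n\ge1$, and for $V\sim\mu$ independent of the labeled sample,
\[
\E\{\widehat h(V)-h(V)\}^2\le C\{\kappa(P)+\varepsilon_n(P)\}.
\]
\end{theorem}

The theorem does not say that $W$ is estimated well. If two groups of responses are rarely confused by the prediction system, the data say almost nothing about their relative weight. The proof shows that such errors have little effect on predictions for new units.

\begin{remark}
Any positive kernel can serve as $q$, such as a tempered density or a product of several predictive densities. The prior may also depend on a discrete covariate. Fit \eqref{eq:fit} separately in strata of probabilities $\pi_s$, and predict zero in a stratum without labels. The stratum counts satisfy $\E(n_s+1)^{-1}\le(n\pi_s)^{-1}$, and always $\varepsilon_1\ge1/4$. Theorem~\ref{thm:main} and Jensen's inequality then give the same bound, with $\kappa$ averaged over strata and $\Lambda$ replaced by $\Lambda_s/\pi_s$, where $\Lambda_s$ is the density ratio within stratum $s$.
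\end{remark}

\subsection{Cross-fitted estimation}

Algorithm~1 inserts \eqref{eq:fit} into the usual prediction-powered correction.

\begin{center}
\begin{minipage}{0.96\linewidth}
\hrule\vspace{0.4em}
\textbf{Algorithm 1: Prediction-Powered Estimation by Matrix Scaling}
\vspace{0.4em}\hrule\vspace{0.5em}
\textbf{Step 1:} Divide the labeled units into folds $\cD_1,\cD_2$ of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$.

\textbf{Step 2:} For $k=1,2$, compute $\widehat h^k$ by \eqref{eq:fit} from the fold other than $\cD_k$.

\textbf{Step 3:} With $\PP_k$ the average over $\cD_k$, return
\[
\widehat\theta=\PP_Lg+\frac1{1+r}\sum_{k=1}^2\frac{n_k}{n}\,(\PP_U-\PP_k)\widehat h^k.
\]
\hrule
\end{minipage}
\end{center}

\begin{theorem}\label{thm:mean}
For every $q$, $P$, $g$, $n\ge2$ and $1\le N\le\infty$, the estimator $\widehat\theta$ is unbiased and
\[
0\le\Delta(\widehat\theta,P)\le\frac{C\{\kappa(P)+\varepsilon_n(P)\}}{1+r}.
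\]
In particular, $\Delta(\widehat\theta,P)\le C(D/n)\log(en/D)$ if $P\in\cM$ and $\E\Lambda\le D\le n$.
\end{theorem}

\subsection{Estimating equations and inference}

Now let $\theta^\star\in\mathbb R^d$ solve $\E U_{\theta^\star}(X,Y)=0$. The population, response space and prediction system may change with $n$. We fit on a vanishing fraction of the labels, so that validity does not depend on convergence of $\widehat Q$.

Split the labeled sample into $\cD_0,\cD_1,\cD_2$, of sizes $m$, $m$ and $n_2=n-2m$, where $m\to\infty$ and $m/n\to0$. Compute labeled-only estimators $\widehat\theta_0$ on $\cD_0$ and $\widetilde\theta$ on $\cD_2$, and compute $\widehat Q$ on $\cD_1$. Write $u=U_{\widehat\theta_0}$, $\widehat h(v)=\int u(x,y)\widehat Q(dy\mid v)$ and $\omega=N/(N+n_2)$. With empirical covariances over $\cD_2$, define
\begin{align*}
\widehat M&=\widehat{\Cov}(u,\widehat h)\{\widehat{\Cov}(\widehat h)+n^{-1/8}I\}^{-1},\\
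\widehat\theta^{\,\mathrm{EE}}&=\widetilde\theta-\omega\widehat H^{-1}\widehat M(\PP_U-\PP_2)\widehat h,\\
\widehat\Sigma&=\widehat H^{-1}\{\omega\,\widehat{\Cov}(u-\widehat M\widehat h)+(1-\omega)\widehat{\Cov}(u)\}\widehat H^{-\top}.
\end{align*}
Here $\widehat H$ estimates the Jacobian $H$ of $\theta\mapsto\E U_\theta$ at $\theta^\star$, and $\widehat M$ is a ridge version of the matrix calibration in \citet{reppi} and \citet{dippi}. The following conditions do not involve the predictions.

\begin{assumption}\label{ass}
The dimension $d$ is fixed and $r$ is bounded away from zero and infinity. The functions $U_\theta$ and the matrices $H$, $H^{-1}$ and $\Cov(U_{\theta^\star})^{-1}$ are uniformly bounded. Moreover, $\widehat H-H=o_p(1)$, $\E(\|u-U_{\theta^\star}\|^2\mid\cD_0)=o_p(1)$, and $\widetilde\theta-\theta^\star=-H^{-1}\PP_2U_{\theta^\star}+o_p(n^{-1/2})$.
\end{assumption}

\begin{theorem}\label{thm:wald}
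Under Assumption~\ref{ass},
\[
\sqrt n\,\widehat\Sigma^{-1/2}(\widehat\theta^{\,\mathrm{EE}}-\theta^\star)\xrightarrow{d}N(0,I),
\qquad
\widehat\Sigma\preceq H^{-1}\Cov(U_{\theta^\star})H^{-\top}+o_p(1)I.
\]
If also $\kappa+\delta_m\to0$, then
\[
\widehat\Sigma=H^{-1}\Bigl[\Cov(U_{\theta^\star})-\frac{\Cov\{\E(U_{\theta^\star}\mid X,Q)\}}{1+r}\Bigr]H^{-\top}+o_p(1).
\]
\end{theorem}

Wald intervals are therefore valid and asymptotically no longer than labeled-only intervals, whatever the predictions. Since $\delta_m\le(n/m)\delta_n$, a suitable $m$ gives oracle length whenever $\kappa+\delta_n\to0$.

\section{Lower Bounds}

\subsection{A bound around each population}

The first bound applies to any given prediction system. Starting from a population $P$, it constructs a random population with mean $P$ and, up to a constant, no greater average complexity.

\begin{theorem}\label{thm:local}
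Let $P\in\cM$ have a nonatomic response distribution, and fix $n$ and $N$. There are a set $B\subset\cY$ and a random finitely supported law $P'\in\cM$, with
\[
\E P'=P,\qquad\E\,\delta_n(P')\le C\delta_n(P),\qquad\E\,\varepsilon_n(P')\le C\varepsilon_n(P),
\]
such that every estimator $T$ of $\Pr(Y\in B)$ that is unbiased under all laws satisfies
\[
\E\,\Delta(T,P')\ge\frac{c\,\{\delta_n(P)-2/n\}}{1+r}.
\]
\end{theorem}

On the same random population, Algorithm~1 has mean excess risk at most $C\varepsilon_n(P)/(1+r)$. For bounded $r$ and $n\to\infty$, an unbiased estimator can thus reach the oracle in these problems if and only if $\delta_n(P)\to0$. The logarithmic gap disappears when $\Pr(\Lambda>t)\asymp t^{-\alpha}$ with $0<\alpha<1$, because then $\delta_n\asymp\varepsilon_n\asymp n^{-\alpha}$.

\subsection{Arbitrary estimators}

Allowing bias does not improve the worst case.

\begin{theorem}\label{thm:minimax}
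Let $K\ge16$ be even, $n\ge3K$ and $N=\infty$. There are a prediction system on $K$ responses and a binary $g$ such that every estimator $T$ satisfies $\sup_{P\in\cM}\Delta(T,P)\ge K/(150n)$.
\end{theorem}

Taking $K=2\lfloor D/2\rfloor$ and using Theorem~\ref{thm:mean} gives the following.

\begin{corollary}
For $D\ge16$, $n\ge3D$ and $N=\infty$,
\[
\frac{cD}{n}\le\sup_{\cY,q,g}\ \inf_T\ \sup_{P\in\cM:\ \E\Lambda\le D}\Delta(T,P)\le\frac{CD}{n}\log\frac{en}{D}.
\]
\end{corollary}

\subsection{Methods based on scores}

Call an estimator of $\E g(Y)$ \emph{score-based} if it uses the labeled responses only through $g(Y_1),\ldots,g(Y_n)$. It may use the covariates and full predictive distributions of all units in any way. PPI, PPI++, RePPI and the DiPPI algorithm are score-based, for every representation and every regression of the score.

\begin{theorem}\label{thm:score}
For every $n$, $N$ and $\zeta>0$, there are a prediction system on a finite response space, a binary $g$, and a finite family of laws in $\cM$ with $\E\Lambda\le2$, on which every score-based estimator satisfies
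\[
\max_P\Delta(T,P)\ge\frac16\Bigl(\frac1{1+r}-\frac2{n+2}\Bigr)-\zeta.
\]
\end{theorem}

Up to $\zeta$, the right side is the average excess risk of the best labeled-only rule based on $g(Y_1),\ldots,g(Y_n)$ in this family. Algorithm~1 has excess risk $O(\log n/n)$ throughout the family.

\section{Discussion}

A predictive distribution can be used without first choosing a summary. When it is correct up to a prior, the number of labels needed to approach the oracle is set by the information density $\log\Lambda$. The method obtains this guarantee by evaluating each prediction at the responses of other units, which a regression of scores cannot do.

The results have limits. The upper and lower bounds can differ by a factor $\log(e/\delta_n)$, and we do not know whether it can be removed. The lower bounds concern the hardest target, and smooth targets may be easier. The constants are large and have not been optimized, and we report no experiments. We require bounded scores and access to predictive densities. If $\kappa$ is not small, the estimators remain valid but need not be close to the oracle.

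\appendix
\begin{center}{\LARGE\bfseries Appendix}\end{center}
\section{Proofs}

For a matrix $S$, let $S_l$ denote row $l$. For row-stochastic matrices, write $\KL(\Pi\|S)=\sum_l\KL(\Pi_l\|S_l)$. Total variation is half the $\ell_1$ distance, and $\mathsf H$ denotes entropy.

\subsection{Proof of Theorem~\ref{thm:main}}

We use three lemmas, proved in the next three subsections. The first treats the importance weights that we would use if $\Lambda$ were known.

\begin{lemma}\label{lem:weights}
Let $m\ge2$, let $(V,Y_1)\sim P$, and let $Y_2,\ldots,Y_m$ be independent draws from $\nu$, independent of $(V,Y_1)$. Put $R_i=\Lambda(V,Y_i)/\sum_j\Lambda(V,Y_j)$. Then
\[
\E R_1\le C\delta_m,\qquad\E\psi(R_1)\le C\varepsilon_m,\qquad
\E\Bigl\{\sum_iR_i\,g(X,Y_i)-h(V)\Bigr\}^2\le C\delta_m.
\]
\end{lemma}

The second says that, in a shuffled sample, the other units add little information about which response belongs to a given unit.

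\begin{lemma}\label{lem:entropy}
Let $P_1,\ldots,P_m$ be probability measures and $\sigma$ a uniform permutation. Given $\sigma$, draw $V_l\sim P_{\sigma(l)}$ independently. Put $R_{li}=\Pr\{\sigma(l)=i\mid V_l\}$ and $\Pi_{li}=\Pr\{\sigma(l)=i\mid V_1,\ldots,V_m\}$. Then
\[
\E\,\KL(\Pi\|R)\le Cm\,\E\psi(R_{1\sigma(1)}).
\]
\end{lemma}

The third is deterministic. It compares fitted rows with leave-one-out predictions.

\begin{lemma}\label{lem:deletion}
Let $S$ be a positive doubly stochastic $m\times m$ matrix, $m\ge2$. Delete row $l$ and column $i$, and let $(w_j)_{j\ne i}$ be the column factors that scale the remaining matrix to be doubly stochastic. Define a probability vector by $p^{li}_i=0$ and $p^{li}_j\propto S_{lj}w_j$ for $j\ne i$. Then
\[
\sum_{l,i}S_{li}\,\TV(p^{li},S_l)^2\le C\|S\|_F^2.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $W$ whose expected divergence $\kappa_W$ is finite; if there is none, the claim is empty. Then $P\ll\mu\otimes W$, which implies $\nu\ll W$ and $P\ll\mu\otimes\nu$. Restricting $W$ to $\{d\nu/dW>0\}$ cannot increase $\kappa_W$. We may therefore assume $W=w\nu$ with $0<w<\infty$.

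\emph{Step 1: shuffling.} Put $m=n+1$. Draw $Y_1,\ldots,Y_m$ independently from $\nu$ and an independent uniform permutation $\sigma$. Then draw each $V_l$ independently from the law of $V$ given $Y=Y_{\sigma(l)}$. The pairs $(V_l,Y_{\sigma(l)})$ are i.i.d.\ from $P$. Define $R$ and $\Pi$ as in Lemma~\ref{lem:entropy}, conditionally on $Y_1,\ldots,Y_m$. Bayes' rule gives $R_{li}\propto\Lambda(V_l,Y_i)$, so Lemmas~\ref{lem:weights} and~\ref{lem:entropy} give
\begin{equation}\label{eq:R}
\E\,\KL(\Pi\|R)\le Cm\varepsilon_m,\qquad
\E\|R\|_F^2=m\,\E R_{1\sigma(1)}\le Cm\varepsilon_m.
\end{equation}

\emph{Step 2: the full scaling.} Let $R^W$ be the row-stochastic matrix with $R^W_{li}\propto q(V_l,Y_i)w(Y_i)$. The vector $(\sigma(l),V_l,Y_1,\ldots,Y_m)$ can be generated by drawing $\sigma(l)$ uniformly, $V_l$ from $\mu$, $Y_{\sigma(l)}$ from $P(\cdot\mid V_l)$, and the other responses from $\nu$. Replacing $P(\cdot\mid V_l)$ by $Q^W(\cdot\mid V_l)$ gives a second joint law, at divergence $\kappa_W$, under which the posterior of $\sigma(l)$ is $R^W_l$. By the chain rule, $\E\,\KL(R_l\|R^W_l)\le\kappa_W$. Hence
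\[
\E\,\KL(\Pi\|R^W)=\E\,\KL(\Pi\|R)+\sum_l\E\log\frac{R_{l\sigma(l)}}{R^W_{l\sigma(l)}}\le Cm\varepsilon_m+m\kappa_W.
\]
Let $S$ be the doubly stochastic scaling of $(q(V_l,Y_i))_{l,i\le m}$. Then $\log(S_{li}/R^W_{li})$ is a row term plus a column term. Since $\Pi$ and $S$ are both doubly stochastic,
\[
\KL(\Pi\|R^W)-\KL(\Pi\|S)=\sum_{l,i}\Pi_{li}\log\frac{S_{li}}{R^W_{li}}=\KL(S\|R^W)\ge0.
\]
Write $\beta=\kappa_W+\varepsilon_m$. Pinsker's inequality, the triangle inequality and \eqref{eq:R} now give, in turn,
\begin{equation}\label{eq:S}
\E\,\KL(\Pi\|S)\le Cm\beta,\qquad
\E\sum_l\TV(S_l,R_l)^2\le Cm\beta,\qquad
\E\|S\|_F^2\le Cm\beta.
\end{equation}
The last bound uses $\|S_l-R_l\|_2\le2\,\TV(S_l,R_l)$.

\emph{Step 3: leaving out one pair.} The weights in \eqref{eq:fit} are unchanged by row and column rescaling of $q$. They also do not depend on how the training inputs and responses are paired. The fit that omits $(V_l,Y_{\sigma(l)})$ therefore has weights $p^{l\sigma(l)}$ at $V_l$. We have $\Pi_{li}\le2S_{li}+2(\sqrt{\Pi_{li}}-\sqrt{S_{li}})^2$ and $\sum_{l,i}(\sqrt{\Pi_{li}}-\sqrt{S_{li}})^2\le\KL(\Pi\|S)$. Thus Lemma~\ref{lem:deletion} and \eqref{eq:S} give
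\begin{equation}\label{eq:loo}
\begin{split}
\E\sum_l\TV(p^{l\sigma(l)},S_l)^2
&=\E\sum_{l,i}\Pi_{li}\TV(p^{li},S_l)^2\\
&\le C\,\E\|S\|_F^2+2\,\E\,\KL(\Pi\|S)\le Cm\beta.
\end{split}
\end{equation}
The error of this fit at $V_l$ is at most
\[
\TV(p^{l\sigma(l)},S_l)+\TV(S_l,R_l)+\Bigl|\sum_iR_{li}\,g(X_l,Y_i)-h(V_l)\Bigr|.
\]
For each $l$, its mean square equals the risk in the theorem. Averaging over $l$ and using \eqref{eq:S}, \eqref{eq:loo} and Lemma~\ref{lem:weights} bounds that risk by $C\beta$. Finally, use $\varepsilon_m\le\varepsilon_n$ and take the infimum over $W$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:weights}}

\begin{proof}
Condition on $V=v$. Put $\Lambda_j=\Lambda(v,Y_j)$, $\bar\Lambda_j=\min(\Lambda_j,m)$ and
\[
\delta(v)=\int\Lambda(v,y)\min\{1,\Lambda(v,y)/m\}\,\nu(dy),
\]
so that $\E\delta(V)=\delta_m$. For $j\ge2$,
\[
\E\Lambda_j=1,\quad\E(\Lambda_j-\bar\Lambda_j)\le\delta(v),\quad\E\bar\Lambda_j^2\le m\delta(v),\quad\Pr(\Lambda_j>m)\le\delta(v)/m.
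\]
Let $G$ be the event that $\max_{j\ge2}\Lambda_j\le m$ and $\sum_{j\ge2}\bar\Lambda_j\ge m/4$. If $\delta(v)\le1/4$, this sum has mean at least $3m/8$ and variance at most $m^2\delta(v)$. Chebyshev's inequality and a union bound give $\Pr(G^c)\le65\delta(v)$, which is also true when $\delta(v)>1/4$. On $G$ we have $R_1\le\min(1,4\Lambda_1/m)$. Since $\psi(\min(1,4t))\le4\psi(\min(1,t))$, the first two claims follow.

Put $z_j=g(x,Y_j)-h(v)\in[-1,1]$. For $j\ge2$, $\E\Lambda_jz_j=0$, so $|\E\bar\Lambda_jz_j|\le\delta(v)$. Hence $\E(\sum_{j\ge2}\bar\Lambda_jz_j)^2\le2m^2\delta(v)$. On $G$,
\[
\Bigl|\sum_jR_jz_j\Bigr|\le R_1+\frac4m\Bigl|\sum_{j\ge2}\bar\Lambda_jz_j\Bigr|,
\]
and off $G$ the left side is at most one. This proves the third claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:entropy}}

\begin{proof}
Write $\mathbf V=(V_1,\ldots,V_m)$ and $\phi(x)=x\psi(x)$. We bound $\mathsf H(\sigma\mid\mathbf V)$ from both sides. The $V_l$ are obtained from the $\sigma(l)$ through a memoryless channel, so $I(\sigma;\mathbf V)\le\sum_lI(\sigma(l);V_l)$. Since $\log m!\ge m\log m-m$,
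\begin{equation}\label{eq:Hlow}
\mathsf H(\sigma\mid\mathbf V)\ge\sum_l\E\,\mathsf H(R_l)-m.
\end{equation}

Now condition on $\mathbf V$. Draw independent uniform times $t_l\in[0,1]$, and reveal the $\sigma(l)$ in decreasing order of $t_l$. Predict $\sigma(l)$ by $\Pi_l$ restricted to the unused columns, whose total mass is $Z_l=\sum_{a:\,t_a\le t_l}\Pi_{l\sigma(a)}$. The chain rule and Gibbs' inequality bound the conditional entropy of $\sigma$ by $\sum_l\{\mathsf H(\Pi_l)+\E\log Z_l\}$. Given $\sigma$ and $t_l$, the mean of $Z_l$ is $x+(1-x)t_l$, where $x=\Pi_{l\sigma(l)}$. By Jensen's inequality,
\[
\E(\log Z_l\mid\sigma)\le\int_0^1\log\{x+(1-x)t\}\,dt=-1+\frac{x\log(1/x)}{1-x}\le-1+\psi(x).
\]
The last step uses $x\log(1/x)\le1-x$, and $x=1$ is read as a limit. Averaging over $\sigma$ and $\mathbf V$,
\begin{equation}\label{eq:Hup}
\mathsf H(\sigma\mid\mathbf V)\le\sum_l\E\,\mathsf H(\Pi_l)-m+\E\sum_{l,i}\phi(\Pi_{li}).
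\end{equation}
Because $\E(\Pi_l\mid V_l)=R_l$, we have $\E\,\KL(\Pi\|R)=\sum_l\E\{\mathsf H(R_l)-\mathsf H(\Pi_l)\}$, which is finite. By \eqref{eq:Hlow} and \eqref{eq:Hup}, it is at most $\E\sum_{l,i}\phi(\Pi_{li})$.

For $x,y\in[0,1]$,
\[
\phi(x)\le\tfrac12\{x\log(x/y)-x+y\}+e^6\phi(y).
\]
Indeed, the expression in braces is nonnegative, and is at least $2x\ge2\phi(x)$ when $x\ge e^3y$. When $y\le x<e^3y$ we have $\phi(x)\le e^6\phi(y)$, and when $x<y$ we have $\phi(x)\le\phi(y)$. Summing over entries gives
\[
\E\,\KL(\Pi\|R)\le\tfrac12\E\,\KL(\Pi\|R)+e^6\,\E\sum_{l,i}\phi(R_{li}).
\]
The last expectation equals $m\,\E\psi(R_{1\sigma(1)})$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:deletion}}

\begin{proof}
Regard the rows and columns as the $2m$ vertices of a bipartite graph. The letters $a,l$ denote rows and $i,j$ denote columns. For a function $f$ on the vertices, define
\[
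\cE(f)=\sum_{a,j}S_{aj}(f_j-f_a)^2,\qquad
\cN_{li}(f)=\sum_{a,j}S_{lj}S_{ai}(f_j-f_a)^2.
\]
We first find numbers $\lambda_{li}\ge4S_{li}$ such that
\begin{equation}\label{eq:leverage}
\cN_{li}(f)\le\lambda_{li}\,\cE(f)\ \text{ for all }f,\qquad
\sum_{l,i}S_{li}\min(1,\lambda_{li})^2\le136\|S\|_F^2.
\end{equation}
We then show that $\TV(p^{li},S_l)\le37\lambda_{li}$. Together these prove the lemma.

\emph{Step 1: proof of \eqref{eq:leverage}.} We have $\cE(f)=f^\top(I-\Gamma)f$, where $\Gamma=\bigl(\begin{smallmatrix}0&S\\S^\top&0\end{smallmatrix}\bigr)$. The positive eigenvalues of $\Gamma$ are singular values of $S$, so at most $4\|S\|_F^2$ of them exceed $1/2$. The largest eigenvalue is one; it is simple, with a constant eigenvector. Let $f^1,f^2,\ldots$ be an orthogonal eigenbasis for the eigenvalues in $(1/2,1)$, normalized by $\cE(f^t)=1$. Put $\tau_{li}=\sum_t\cN_{li}(f^t)$. Splitting $f_j-f_a$ along the path $j,l,i,a$ gives
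\[
\sum_{l,i}S_{li}\cN_{li}(f)\le3\sum_{l,i,a,j}S_{li}S_{lj}S_{ai}\{(f_j-f_l)^2+(f_l-f_i)^2+(f_i-f_a)^2\}=9\,\cE(f).
\]
Thus $\sum_{l,i}S_{li}\tau_{li}\le36\|S\|_F^2$.

Let $b_{li}$ be the largest entry in row $l$ or column $i$. Then $b_{li}^2\le\sum_jS_{lj}^2+\sum_aS_{ai}^2$, so $\sum_{l,i}S_{li}b_{li}^2\le2\|S\|_F^2$.

Up to a constant, write $f=f'+f''$, where $f'$ lies in the span of the $f^t$ and $f''$ in the eigenspaces with eigenvalue at most $1/2$. Then $\cE(f)=\cE(f')+\cE(f'')$. The Cauchy--Schwarz inequality gives $\cN_{li}(f')\le\tau_{li}\cE(f')$. Also
\[
\cN_{li}(f'')\le2\sum_jS_{lj}(f''_j)^2+2\sum_aS_{ai}(f''_a)^2\le2b_{li}\|f''\|^2\le4b_{li}\,\cE(f'').
\]
Since $\cN_{li}^{1/2}$ is a seminorm, the first part of \eqref{eq:leverage} holds with $\lambda_{li}=\tau_{li}+4b_{li}$. The second follows from $\min(1,\lambda_{li})^2\le2\tau_{li}+32b_{li}^2$.

\emph{Step 2: truncating the scaling factors.} Fix $(l,i)$, and write $\lambda=\lambda_{li}$ and $s=S_{li}\le\lambda/4$. We may assume $\lambda\le1/37$. Let $J\ne i$ be a random column and $A\ne l$ an independent random row, with probabilities $S_{lj}/(1-s)$ and $S_{ai}/(1-s)$. Write the rescaled submatrix as $S_{aj}e^{x_j-x_a}$. Rescaling increases the sum of column $j$ by $S_{lj}$ and the sum of row $a$ by $S_{ai}$. Hence, for every $f$,
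\begin{equation}\label{eq:balance}
\sum_{a\ne l,\,j\ne i}S_{aj}(e^{x_j-x_a}-1)(f_j-f_a)=(1-s)\,\E(f_J-f_A).
\end{equation}

Take $f=\gamma(x)$, where $\gamma$ is nondecreasing and $1$-Lipschitz, with range of length at most one. Put $m_1=\E(f_J-f_A)$ and $m_2=\E(f_J-f_A)^2$. Since $|e^t-1|\ge\frac12\min(1,|t|)$, each term on the left of \eqref{eq:balance} is at least $\frac12S_{aj}(f_j-f_a)^2$. The edges of the submatrix therefore contribute at most $2(1-s)m_1$ to $\cE(f)$. Extend $f$ by $f_l=f_i=\E f_J$. The edges at $l$ or $i$ then contribute
\[
(1-s)\{\Var(f_J)+\E(f_A-\E f_J)^2\}=(1-s)m_2.
\]
By \eqref{eq:leverage},
\[
(1-s)^2m_2\le\cN_{li}(f)\le\lambda(1-s)(2m_1+m_2).
\]
As $1-s-\lambda\ge2/3$, this gives $m_2\le3\lambda m_1$. By independence, $m_2\ge\Var(f_J)+m_1^2$. With $\xi=x_J$, we conclude that
\begin{equation}\label{eq:trunc}
\Var\{\gamma(\xi)\}\le3\lambda m_1-m_1^2,\qquad m_1=\E\gamma(\xi)-\E\gamma(x_A).
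\end{equation}

\emph{Step 3: iteration over levels.} Add a constant to $x$ so that zero is a median of $\xi$. Each truncation below then vanishes with probability at least $1/2$, which implies $\E\gamma(\xi)^2\le2\Var\{\gamma(\xi)\}$.

For $\gamma_-(t)=\max\{-1,\min(t,0)\}$, the right side of \eqref{eq:trunc} is at most $9\lambda^2/4$. Hence $\E|\gamma_-(\xi)|\le3\lambda$. For $\gamma_k(t)=\min\{1,(t-k)_+\}$ with $k=0,1,\ldots$, we have $m_1\le\E\gamma_k(\xi)$. Therefore
\[
\{\E\gamma_k(\xi)\}^2\le\Pr(\xi>k)\,\E\gamma_k(\xi)^2\le6\lambda\Pr(\xi>k)\,\E\gamma_k(\xi).
\]
Since $\Pr(\xi>k+1)\le\E\gamma_k(\xi)$, induction gives $\E\gamma_k(\xi)\le(6\lambda)^{k+1}$. Now $|e^t-1|\le|\gamma_-(t)|+\sum_{k\ge0}e^{k+1}\gamma_k(t)$ and $6e\lambda\le1/2$, so
\[
\E|e^\xi-1|\le3\lambda+12e\lambda\le36\lambda.
\]
The vector $p^{li}$ is the law of $J$ reweighted by $e^\xi$ and normalized. It is thus within total variation $\E|e^\xi-1|$ of the law of $J$, which is at distance $s$ from $S_l$. This gives $\TV(p^{li},S_l)\le37\lambda$.
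\end{proof}

\subsection{Proof of Theorem~\ref{thm:mean}}

The following identity is the usual Cram\'er--Rao projection. We also use it for Theorem~\ref{thm:local}.

\begin{lemma}\label{lem:excess}
Let $T^\star=\PP_Lg+(1+r)^{-1}(\PP_U-\PP_L)h$. If $T$ is unbiased under all laws, then $\Delta(T,P)=n\,\E_P(T-T^\star)^2$.
\end{lemma}

\begin{proof}
We may assume $\E T^2<\infty$. Put $s=(g-h)/n+(h-\theta)/(n+N)$ and $dP_t=(1+ts)\,dP$ for small $|t|$. When $N=\infty$, this path preserves $\mu$. The likelihood ratio of the data is a polynomial in $t$ with bounded coefficients, and its derivative at zero is $T^\star-\theta$. Differentiating $\E_{P_t}T=\theta(P_t)$ gives
\[
\Cov(T,T^\star)=\E(gs)=\Sigma^\star/n=\Var(T^\star).
\]
Hence $\Var(T)=\Var(T^\star)+\E(T-T^\star)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Given $\widehat h^k$, the correction $(\PP_U-\PP_k)\widehat h^k$ has mean zero. Thus $\widehat\theta$ is unbiased under every law. Moreover,
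\[
\widehat\theta-T^\star=\frac1{1+r}\sum_k\frac{n_k}n(\PP_U-\PP_k)(\widehat h^k-h).
\]
By Lemma~\ref{lem:excess}, convexity of the square and independence of the samples,
\[
0\le\Delta(\widehat\theta,P)\le\frac1{(1+r)^2}\sum_k\frac{n_k}n\Bigl(r+\frac n{n_k}\Bigr)\E\{\widehat h^k(V)-h(V)\}^2.
\]
The coefficients in the sum add to $r+2$. Each fold has at least $n/3$ observations, so $\varepsilon_{n_k}\le3\varepsilon_n$, and Theorem~\ref{thm:main} gives the bound. The final statement follows from $\varepsilon_n\le\psi(D/n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wald}}

\begin{proof}
Condition on $\cD_0$ and $\cD_1$, so that $u$ and $\widehat h$ are fixed and uniformly bounded. Put $U=U_{\theta^\star}$, $\eta=n^{-1/8}$ and $M=\Cov(u,\widehat h)\{\Cov(\widehat h)+\eta I\}^{-1}$. Empirical covariances have error $O_p(n^{-1/2})$, so $\|M\|=O(n^{1/8})$ and $\|\widehat M-M\|=O_p(n^{-1/4})$. Completing the square shows that, for every matrix $M'$,
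\begin{equation}\label{eq:ridge}
\Cov(u-M\widehat h)\preceq\Cov(u-M'\widehat h)+\eta M'M'^\top.
\end{equation}
Taking $M'=0$ shows that the left side is bounded. By Assumption~\ref{ass}, replacing $u$ by $U$ changes it by $o_p(1)$.

Assumption~\ref{ass} also gives
\[
\widehat\theta^{\,\mathrm{EE}}-\theta^\star=-H^{-1}\{\PP_2U+\omega M(\PP_U-\PP_2)\widehat h\}+o_p(n^{-1/2}).
\]
The expression in braces has conditional mean zero and conditional covariance $\Omega/n_2$, where
\[
\Omega=\omega\,\Cov(U-M\widehat h)+(1-\omega)\Cov(U).
\]
The eigenvalues of $\Omega$ are bounded away from zero and infinity. After multiplication by $\sqrt{n_2}$, the centered summands are independent and uniformly $O(n^{-3/8})$. The Lindeberg theorem therefore applies conditionally, and hence unconditionally. The matrix in braces in $\widehat\Sigma$ differs from $\omega\Cov(u-M\widehat h)+(1-\omega)\Cov(u)$ by $O_p(n^{-1/8})$. Thus $\widehat\Sigma=H^{-1}\Omega H^{-\top}+o_p(1)$. Since $n_2/n\to1$, the normal limit follows. The comparison with labeled-only inference follows from \eqref{eq:ridge} with $M'=0$.

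If $\kappa+\delta_m\to0$, apply Theorem~\ref{thm:main} to each coordinate of $u$, conditionally on $\cD_0$. This gives $\widehat h-\E(U\mid V)\to0$ in $L^2(\mu)$, in probability. By \eqref{eq:ridge} with $M'=I$,
\[
\Cov\{U-\E(U\mid V)\}\preceq\Cov(U-M\widehat h)\preceq\Cov\{U-\E(U\mid V)\}+o_p(1)I.
\]
Substitute this into $\Omega$ and use $\omega-(1+r)^{-1}\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

\begin{proof}
We construct a finite population and show that its unobserved responses force an error.

\emph{Step 1: the population.} Put $m=12n$ and draw $(V_l,Y_l)_{l\le m}$ i.i.d.\ from $P$. The responses $\mathbf Y=(Y_1,\ldots,Y_m)$ are almost surely distinct. Let $R_{li}=\Lambda(V_l,Y_i)/\sum_j\Lambda(V_l,Y_j)$, and let $P'$ put mass $R_{li}/m$ on $(V_l,Y_i)$. As in the proof of Theorem~\ref{thm:main}, $P\in\cM$ gives $R_{li}\propto q(V_l,Y_i)w(Y_i)$. So $P'\in\cM$, with a prior that puts mass $w(Y_i)$ on $Y_i$. For bounded $f$,
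\begin{equation}\label{eq:mecke}
\E\Bigl\{\sum_lR_{li}f(V_l,\mathbf Y)\Bigm|\mathbf Y\Bigr\}=\int\Lambda(v,Y_i)f(v,\mathbf Y)\,\mu(dv)=\E\{f(V_i,\mathbf Y)\mid\mathbf Y\}.
\end{equation}
Hence $\E P'=P$. Define
\[
\nu_i=\frac1m\sum_lR_{li},\qquad
s_i^2=\frac1m\sum_lR_{li}^2-\nu_i^2=\frac1{2m^2}\sum_{l,l'}(R_{li}-R_{l'i})^2,\qquad
\rho=\E R_{11}.
\]
By \eqref{eq:mecke}, $\E(\nu_i\mid\mathbf Y)=1/m$ and $\E\|R\|_F^2=m\rho$. The rows of $R$ are independent given $\mathbf Y$, so
\begin{equation}\label{eq:nu}
\sum_i\E(\nu_i-1/m)^2\le\rho/m.
\end{equation}

The density ratio of $P'$ at $(V_l,Y_i)$ is $R_{li}/\nu_i$. It is at most $24nR_{li}$ when $\nu_i\ge1/(2m)$. By \eqref{eq:nu} and Chebyshev's inequality, the remaining columns have expected total mass at most $2\rho$. Using \eqref{eq:mecke} again,
\[
\E\,\delta_n(P')\le26\rho,\qquad\E\,\varepsilon_n(P')\le24\,\E\psi(R_{11})+2\rho.
\]
Lemma~\ref{lem:weights} gives the stated bounds on these two quantities.

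By Lemma~\ref{lem:excess}, the risk bound needs proof only when $\delta_n=\delta_n(P)>2/n$. Jensen's inequality gives $\rho\ge\E\{\Lambda/(\Lambda+m-1)\}\ge\delta_n/13$. By \eqref{eq:nu},
\begin{equation}\label{eq:s}
\sum_i\E s_i^2\ge\rho-\frac{1+\rho}m\ge\frac{\delta_n-2/n}{15}.
\end{equation}

\emph{Step 2: reduction to unobserved responses.} Generate the sample from $P'$ by drawing a uniform row for each unit and, for a labeled unit in row $l$, a column from $R_l$. Let $O_i$ be the event that column $i$ is never drawn. Let $\cD$ consist of $V_1,\ldots,V_m$, all drawn indices, and the responses of the drawn columns. This includes all information available to $T$.

Let $G_i$ be the unlabeled average of $R_{li}$ minus its labeled average, and let $G$ be the signed measure with mass $G_i$ at $Y_i$. It has total mass zero, and $\sum_i|G_i|\le2$. For $g=\mathbf 1(Y\in B)$, the oracle under $P'$ is $T^\star=\PP_Lg+G(B)/(1+r)$. Lemma~\ref{lem:excess} gives
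\begin{equation}\label{eq:bayes}
\E\,\Delta(T,P')\ge\frac{n\,\E\Var\{G(B)\mid\cD\}}{(1+r)^2}=\frac{n\,\E\{G(B)-\widetilde G(B)\}^2}{2(1+r)^2},
\end{equation}
where $\widetilde G$ is a conditionally independent copy of $G$ given $\cD$.

On $O_i$, the point $Y_i$ is almost surely not an atom of $\widetilde G$. To see this, consider the law under which $V_1,\ldots,V_m$, $Y_1,\ldots,Y_m$ and the indices are independent, with marginals $\mu$, $\nu$ and uniform. It dominates their actual joint law, and domination persists when $\widetilde G$ is generated from $\cD$ by the same kernel. Under the dominating law, on $O_i$, the conditional law of $Y_i$ given $(\cD,\widetilde G)$ is $\nu$, which has no atoms.

Take a finite partition of $\cY$, and form $B$ by including each cell independently with probability $1/2$. The average of $\{G(B)-\widetilde G(B)\}^2$ over $B$ is one quarter of the sum of the squared cell masses of $G-\widetilde G$. Along refining partitions that separate points, this sum is bounded and converges to the sum of the squared atoms. The limit is at least $\sum_iG_i^2\mathbf 1_{O_i}$. By dominated convergence, some fixed $B$, not depending on $T$, satisfies
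\begin{equation}\label{eq:B}
\E\{G(B)-\widetilde G(B)\}^2\ge\frac18\sum_i\E(G_i^2\mathbf 1_{O_i}).
\end{equation}

\emph{Step 3: the contribution of one column.} Condition on the population. The event $O_i$ has probability $(1-\nu_i)^n$. Given $O_i$, the labeled rows are i.i.d.\ with probabilities proportional to $1-R_{li}$. Under these probabilities, $R_{li}$ has mean $\nu_i-s_i^2/(1-\nu_i)$ and some variance $\widetilde s_i^{\,2}$. Therefore
\[
n\,\E(G_i^2\mid O_i)\ge\widetilde s_i^{\,2}+ns_i^4+rs_i^2.
\]
Suppose $\nu_i\le1/2$. If all $R_{li}\le3/4$, then $\widetilde s_i^{\,2}\ge s_i^2/4$. Otherwise $s_i^2\ge1/(16m)$, so $ns_i^4\ge s_i^2/192$. In both cases,
\[
n\,\E(G_i^2\mathbf 1_{O_i})\ge\frac{1+r}{192}\,(1-2n\nu_i)\,s_i^2.
\]
This also holds when $\nu_i>1/2$, since the right side is then nonpositive.

Now average over the population. For any $l,l'$ we have $\E(\nu_i\mid\mathbf Y,V_l,V_{l'})\le3/m$. The pairwise formula for $s_i^2$ then gives $\E\{(1-2n\nu_i)s_i^2\}\ge\frac12\E s_i^2$. Combining this with \eqref{eq:s}, \eqref{eq:bayes} and \eqref{eq:B} proves the theorem.
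\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

\begin{proof}
Put $J=K/2$, $\cY=\{1,\ldots,J\}\times\{0,1\}$ and $g(j,b)=b$. Let $Z$ be uniform on $\{1,\ldots,J\}$. Let the predicted probability of $(j,b)$ be proportional to one if $j=Z$, and to $\eta\in(0,1)$ otherwise. Give $W$ mass $p_j$ at $(j,1)$ and $1-p_j$ at $(j,0)$. As $\eta\to0$, the law of $(Z,Y)$ converges in total variation, uniformly in $p$, to the law with $Y=(Z,b)$ and $b\sim\mathrm{Bernoulli}(p_Z)$. Estimators can be clipped to $[0,1]$, so it suffices to prove a strictly larger bound in this limit.

Let the $p_j$ be independent $\mathrm{Beta}(1/4,1/4)$ variables. Then $\E\Sigma^\star=\E\,p_1(1-p_1)=1/12$. With $n_j$ observations in stratum $j$, the Bayes risk for $p_j$ is $\{12(n_j+1/2)\}^{-1}$. Put $t=n/J\ge6$. The prior mean of $\Delta(T,P)$ is therefore at least
\[
\frac1{12}\Bigl(t\,\E\frac1{n_1+1/2}-1\Bigr),\qquad n_1\sim\mathrm{Binomial}(n,1/J).
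\]
We have $(x+1/2)^{-1}\ge(x+1)^{-1}+\frac12(x+1)^{-2}$ and $\E(n_1+1)^{-1}=J\{1-(1-1/J)^{n+1}\}/(n+1)$. Jensen's inequality and $J\ge8$ give
\[
t\,\E\frac1{n_1+1/2}-1\ge\frac t{2(t+1)^2}-\frac1{8t}-e^{-t}\ge\frac1{6t}.
\]
The prior mean of the excess risk is thus at least $K/(144n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:score}}

\begin{proof}
Again let $\cY=\{1,\ldots,J\}\times\{0,1\}$ and $g(j,b)=b$. Let $Z\in\{0,1\}^J$ have independent coordinates with means $p_j=j/(J+1)$. For $\eta\in(0,1/2)$, let $Q$ give $(j,b)$ probability $(1-\eta)/J$ if $b=Z_j$, and $\eta/J$ otherwise. Observing $Q$ is equivalent to observing $Z$.

Let $P_j\in\cM$ correspond to counting measure on $\{(j,0),(j,1)\}$. Under $P_j$ the response takes two values, so $\E\Lambda\le2$, and $g(Y)$ equals $Z_j$ with probability $1-\eta$. The law of $Z$ does not depend on $j$, so the unlabeled sample carries no information about $j$.

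Give $j$ the uniform prior. For fixed $J$, the Bayes risk based on $(Z^{(i)},g(Y_i))_{i\le n}$ and the oracle variances are continuous at $\eta=0$. At $\eta=0$, the Bayes risk is
\[
\E\sum_{b\in\{0,1\}^n}\min_{t\in[0,1]}\frac1J\sum_{j=1}^J\mathbf 1\{Z_j^{(i)}=b_i\text{ for all }i\}\,(p_j-t)^2.
\]
The indicators are independent across $j$. As $J\to\infty$, the law of large numbers for the three coefficients of each quadratic, together with bounded convergence, gives the limit
\[
\sum_{b\in\{0,1\}^n}\min_t\int_0^1p^{\sum_ib_i}(1-p)^{n-\sum_ib_i}(p-t)^2\,dp=\frac1{6(n+2)}.
\]
This is the Bayes risk for a Bernoulli mean under the uniform prior. At $\eta=0$ we also have $\Sigma^\star(P_j)=p_j(1-p_j)\,r/(1+r)$, whose average tends to $r/\{6(1+r)\}$. The least average excess risk thus tends to
\[
\frac n{6(n+2)}-\frac r{6(1+r)}=\frac16\Bigl(\frac1{1+r}-\frac2{n+2}\Bigr).
\]
Choose $J$ large and then $\eta$ small.
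\end{proof}

\end{document}
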